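\documentclass[10pt,leqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Bilinear controllability through memory]{On the approximate controllability of a fractional diffusion equation with positive memory by one scalar bilinear control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a diffusion equation driven by $(-\Delta)^s$, $0<s\le1$, with a Volterra memory term and a bilinear control $u(t)\mu(x)y$, where $\mu$ vanishes outside an arbitrarily small open set $\omega$ and the size of $u$ is not restricted. The memory kernel is bounded, and it is positive on $\omega$ for a set of delays having positive measure in every neighborhood of zero. If $s=1$, it is also independent of $x$. For a generic nonnegative $C^1$ profile $\mu$, and for some smooth ones, we prove that the controlled propagators at every positive time are norm dense in the compact operators on $L^2$. Thus one scalar input approximately steers any finitely many linearly independent states to arbitrary targets, with no condition on signs. For bounded convolution kernels independent of $x$, this holds if and only if the maximum principle fails on arbitrarily short time intervals.
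\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^N$, $N\ge1$, be bounded, open and connected. Fix a nonempty open set $\omega\subset\Omega$, a time $T>0$ and an exponent $0<s\le1$. We study the system
\begin{equation}\label{state}
\begin{cases}
y_t+(-\Delta)^sy+\displaystyle\int_0^t\kappa(t,\tau,x)y(\tau,x)\,d\tau=vy\chi_\omega&\text{in }Q:=(0,T)\times\Omega,\\
y=0&\text{in }(0,T)\times(\R^N\setminus\Omega),\\
y(0,\cdot)=y_0&\text{in }\Omega,
\end{cases}
\end{equation}
with the usual Dirichlet condition when $s=1$. For a control $v\in L^\infty(Q)$, the \emph{propagator} is the operator $S_v(t):y_0\mapsto y(t)$ on $L^2(\Omega)$.

For $s<1$ and $\kappa\ge0$, and with an additional source term, Gasimov and Mahmudov \cite{GM} studied the minimization of
\begin{equation}\label{cost}
\mathcal J_\alpha(v):=\frac12\|y(T)-y^d\|^2_{L^2(\Omega)}+\frac\alpha2\|v\|^2_{L^2((0,T)\times\omega)}
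\end{equation}
under pointwise bounds on $v$. The case $\kappa=0$ had been treated in \cite{KMW}. We address the question behind this optimal control problem (OCP): which targets $y^d$ can be approached at all, and how does the memory change the answer?

Without memory, bilinear controls are limited by the maximum principle, since a nonnegative state stays nonnegative. The known global results reflect this. Controls depending on both $t$ and $x$ approximately connect nonnegative states \cite{Kh}, and also one-dimensional states with the same sequence of signs \cite{CFK}. Localized controls with moving support are used for nonnegative states in \cite{FK,Liu}. The closest result to ours is that of Duca, Pozzoli and Urbani \cite{DPU}. On the $N$-dimensional torus, they approximately connect states of the same sign in small time, using $2N+1$ scalar inputs that act on the whole torus. For a single input, exact controllability to eigensolutions is studied in \cite{ACU}, while exact controllability in the whole state space is excluded by \cite{BMS}. Bilinear control of the fractional heat equation is proposed as a problem in \cite[Section 6]{BWZ}.

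For additive controls, memory is known mainly as an obstacle. Approximate controllability often survives, but null controllability is typically lost; see \cite{GI,ZG,CZZ} and the survey \cite{CCEM}. We show that for bilinear controls a positive memory term is a resource. Set $\cT:=\{(t,\tau):0<\tau<t<T\}$.

\medskip
\noindent\textbf{Assumptions:}
\begin{itemize}
\item[(A1)] $\kappa\in L^\infty(\cT\times\Omega)$. If $s=1$, then $\kappa$ does not depend on $x$.
\item[(A2)] There is a measurable set $D\subset(0,T)$, with $|D\cap(0,\delta)|>0$ for all $\delta>0$, such that $\kappa(t,\tau,x)>0$ for a.e.\ $(t,\tau,x)\in\cT\times\omega$ with $t-\tau\in D$.
\end{itemize}
The kernel need not be continuous, and it may be arbitrarily small. Examples are $\kappa=ce^{-a(t-\tau)}$ with $c>0$ and $a\in\R$.

\medskip
Our main result is Theorem~\ref{main}. Under (A1) and (A2), for a generic nonnegative $C^1$ function $\mu$ vanishing outside $\omega$, and for every $t\in(0,T]$,
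\[
\overline{\{S_{u\mu}(t):\ u:(0,T)\to\R\text{ piecewise constant}\}}=\{\text{compact operators on }L^2(\Omega)\},
\]
where the closure is taken in operator norm. Every propagator is compact, so this closure is as large as possible. In particular, one scalar input with a fixed small support approximately steers any nonzero state to any target in any time. No bound is imposed on the size of the input. For bounded kernels of the form $\kappa_0(t-\tau)$, assumption (A2) is also necessary. To our knowledge, no result of this kind was known for \eqref{state}, even for $s=1$, $\omega=\Omega$ and controls depending on both $t$ and $x$. The result is incompatible with the positivity lemma stated for $\kappa\ge0$ in \cite[Subsection 3.2]{GM}. That lemma needs the opposite sign, as Remark~\ref{counter} shows by an explicit example.

The mechanism is the following. If the state is multiplied by $e^{\lambda\mu}$ for a very short time, the memory records an amplified copy of it. If the state is later multiplied by $e^{-\lambda\mu}$ for a very short time, the effect of the memory is amplified. We concentrate both operations on the same sparse set. Each one alone is then negligible, but together they produce a delayed feedback with arbitrarily large gain.

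Several ingredients are borrowed. Conjugating the flow by large control pulses is the basic device of \cite{DN,DPU}, and fast switching is the classical relaxation method \cite{Wa}. Density of propagators and genericity of the profile are familiar notions in quantum control \cite{BCCS,MS}. Formula \eqref{flow} below is a version of the flow kernel formula of \cite{WZZ}. For $s<1$ we use the uniqueness theorem of \cite{GSU}; this type of uniqueness is a standard route to additive approximate controllability \cite{War}.

Section 2 collects properties of the uncontrolled equation. Section 3 has five parts.
\begin{itemize}
\item \textbf{Subsection 3.1} shows that weak convergence of coefficients gives norm convergence of propagators.
\item \textbf{Subsection 3.2} shows that a scalar control can imitate an increase of the memory kernel.
\item \textbf{Subsection 3.3} turns such increases into delayed feedback of either sign.
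\item \textbf{Subsection 3.4} uses this feedback to approximate any compact operator.
\item \textbf{Subsection 3.5} contains the main theorem, its converse for convolution kernels, and the consequence for the OCP.
\end{itemize}

\section{Preliminaries}

\subsection{Mathematical background}

All functions are real valued. We write $H:=L^2(\Omega)$, with inner product $(\cdot,\cdot)$. The norms of $H$ and $\cL(H)$ are both denoted by $\|\cdot\|$, and $\cK$ is the space of compact operators on $H$. Bounded functions are identified with multiplication operators, and $(\zeta\otimes\varphi)\xi:=(\xi,\varphi)\zeta$.

For $s<1$, let $\V$ consist of the functions in $H^s(\R^N)$ that vanish a.e.\ outside $\Omega$. With the usual normalization constant $C_{N,s}$, put $J(x,z):=C_{N,s}|x-z|^{-N-2s}$ and
\[
\cM(w,\phi):=\frac12\iint_{\R^N\times\R^N}J(x,z)\,(w(x)-w(z))(\phi(x)-\phi(z))\,dx\,dz.
\]
For $s=1$, put $\V:=H^1_0(\Omega)$, $\cM(w,\phi):=\int_\Omega\nabla w\cdot\nabla\phi\,dx$ and $J:=0$. In both cases $\|w\|_\V^2:=\cM(w,w)$. The embedding $\V\hookrightarrow H$ is compact and dense, and bounded Lipschitz functions act boundedly on $\V$ and $\V^*$.

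Let $A:\V\to\V^*$ be defined by $\langle Aw,\phi\rangle=\cM(w,\phi)$. Its part in $H$, also called $A$, is positive and self-adjoint, with compact resolvent and form domain $\V$. The semigroup $e^{-tA}$ is analytic and preserves nonnegativity.

If $a,b\in L^\infty(\Omega)$ have supports at positive distance, $bJa$ denotes the integral operator on $H$ with the bounded kernel $b(x)J(x,z)a(z)$. For $a,b\in C_c^\infty(\Omega)$ with disjoint supports, the definition of $\cM$ gives
\begin{equation}\label{off}
bAa=-bJa.
\end{equation}

We use the space $W:=\{w\in L^2(0,T;\V):w_t\in L^2(0,T;\V^*)\}$. It embeds continuously into $C([0,T];H)$ and compactly into $L^2(Q)$. We also need the following result.

\begin{theorem}[{\cite[Theorem 1.2]{GSU}}]\label{gsu}
Let $0<s<1$ and $w\in H^s(\R^N)$. If $w$ and $(-\Delta)^sw$ vanish in the same nonempty open set, then $w=0$.
\end{theorem}

\subsection{The uncontrolled equation}

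Assume (A1). For $0\le r\le t\le T$, let $R(t,r)\xi$ be the value at time $t$ of the solution of
\[
y_t+Ay+\int_r^t\kappa(t,\tau)y(\tau)\,d\tau=0,\qquad y(r)=\xi.
\]
Iterating Duhamel's formula gives
\begin{multline}\label{dyson}
R(t,r)=e^{-(t-r)A}\\
+\sum_{n\ge1}(-1)^n\int e^{-(t-\sigma_n)A}\kappa(\sigma_n,\tau_n)e^{-(\tau_n-\sigma_{n-1})A}\cdots\kappa(\sigma_1,\tau_1)e^{-(\tau_1-r)A}\,d\tau\,d\sigma.
\end{multline}
The $n$-th integral is taken in the strong sense over $r<\tau_1<\sigma_1<\dots<\tau_n<\sigma_n<t$. Its norm is at most $\|\kappa\|_\infty^n(t-r)^{2n}/(2n)!$. Hence $R$ is bounded and strongly continuous, and
\begin{equation}\label{short}
\|R(t,r)-e^{-(t-r)A}\|\le C(t-r)^2.
\end{equation}
The solution starting from $\xi$ at time $0$, with a source $F\in L^2(Q)$, is
\begin{equation}\label{voc}
y(t)=R(t,0)\xi+\int_0^tR(t,r)F(r)\,dr.
\end{equation}
Let $\widetilde R$ correspond to the kernel $\widetilde\kappa(t,\tau,x):=\kappa(T-\tau,T-t,x)$, which also satisfies (A1). Reversing the products in \eqref{dyson} yields
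\begin{equation}\label{adj}
R(t,r)^*=\widetilde R(T-r,T-t).
\end{equation}

\begin{lemma}\label{reg}
For $t>r$, the operators $R(t,r)$ and $R(t,r)^*$ are compact from $H$ to $\V$. For each $\delta>0$, the map $(t,r)\mapsto R(t,r)\in\cL(H)$ is H\"older continuous with exponent $3/4$ on $\{t-r\ge\delta\}$.
\end{lemma}

\begin{proof}
The memory term of the solution $R(\cdot,r)\xi$ is bounded in $H$ by $C\|\xi\|$. Since $\|A^{3/4}e^{-\theta A}\|\le\theta^{-3/4}$, Duhamel's formula gives $\|A^{3/4}R(t,r)\|\le C_\delta$ for $t-r\ge\delta$. The domain of $A^{3/4}$ embeds compactly into $\V$. Moreover,
\[
R(t+h,r)=e^{-hA}R(t,r)+O(h),\qquad \|(e^{-hA}-I)A^{-3/4}\|\le h^{3/4}.
\]
This gives H\"older continuity in $t$. The remaining assertions follow from \eqref{adj}.
\end{proof}

\begin{lemma}\label{alg}
Suppose that $\kappa$ does not depend on $x$. Let $\cA$ be the closed linear span of $\{e^{-\theta A}:\theta>0\}$ in $\cL(H)$. Then $\cA$ contains the orthogonal projection onto each eigenspace of $A$, and all $R(t,r)$ with $t>r$. If $0\le r<r'\le T$, each of the families
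\[
\{R(t,r):r<t<r'\},\qquad\{R(r',t):r<t<r'\}
\]
spans a dense subspace of $\cA$.
\end{lemma}

\begin{proof}
By the Stone--Weierstrass theorem, $\cA$ contains $f(A)$ for every continuous $f$ on $[0,\infty)$ vanishing at infinity. This includes the projections.

The $n$-th integrand in \eqref{dyson} is now $e^{-\theta A}\prod_i\kappa(\sigma_i,\tau_i)$, where $\theta=t-r-\sum_i(\sigma_i-\tau_i)$. Using $\theta$ as a variable in place of $\sigma_n$, we obtain
\begin{equation}\label{flow}
R(t,r)=e^{-(t-r)A}+\int_0^{t-r}\gamma(t,r,\theta)e^{-\theta A}\,d\theta,\qquad|\gamma|\le\sum_{n\ge1}\frac{\|\kappa\|^n_\infty T^{2n-1}}{(2n-1)!}.
\end{equation}
Thus $R(t,r)\in\cA$. Let $\ell\in\cA^*$ vanish on the first family, and put $f(\theta):=\ell(e^{-\theta A})$. This function is bounded and analytic on $(0,\infty)$. By \eqref{flow}, $|f(\theta)|\le C\int_0^\theta|f|$ for $0<\theta<r'-r$. Gronwall's lemma and analyticity give $f=0$, so $\ell=0$. The statement for the second family follows from \eqref{adj}, because all elements of $\cA$ are self-adjoint.
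\end{proof}

\begin{lemma}\label{ucp}
Assume \textup{(A1)}. Let $P\subset\Omega$ be an open ball and $0<\delta<T$. Each of the sets
\[
\{R(\tau,0)^*\varphi:0<\tau<\delta,\ \varphi\in C_c^\infty(P)\},\qquad
\{R(T,t)\zeta:T-\delta<t<T,\ \zeta\in C_c^\infty(P)\}
\]
spans a dense subspace of $H$.
\end{lemma}

\begin{proof}
By \eqref{adj} it suffices to treat the first set. Let $\xi$ be orthogonal to it. Then $y(\tau):=R(\tau,0)\xi$ vanishes in $(0,\delta)\times P$.

Let $s<1$. Both $y_t$ and the memory term vanish in $(0,\delta)\times P$. Hence $(-\Delta)^sy(\tau)=0$ in $P$ for a.e.\ $\tau<\delta$. Theorem~\ref{gsu} gives $y(\tau)=0$ for a.e.\ $\tau<\delta$, so $\xi=0$.

Let $s=1$. By Lemma~\ref{alg}, $E\xi$ vanishes in $P$ for every $E\in\cA$. In particular, so does the projection of $\xi$ onto each eigenspace. Eigenfunctions of the Laplacian are analytic in the connected set $\Omega$, so all these projections are zero.
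\end{proof}

\section{Main results}

\subsection{Stability of the propagator}

We shall pass through several problems of the form
\begin{equation}\label{aux}
w_t+(A+B(t))w+\int_0^tk(t,\tau)w(\tau)\,d\tau=0,\qquad w(0)=\xi\in H.
\end{equation}
Here $k\in L^\infty(\cT\times\Omega)$, the map $t\mapsto B(t)\phi\in\V^*$ is measurable for each $\phi\in\V$, and for some constant $C_0$ and a.e.\ $t$,
\begin{equation}\label{gard}
\|B(t)\|_{\cL(\V,\V^*)}+\|k\|_\infty\le C_0,\qquad
\langle(A+B(t))\phi,\phi\rangle\ge\tfrac12\|\phi\|_\V^2-C_0\|\phi\|^2.
\end{equation}
The variational theory of parabolic equations \cite{Li}, combined with Picard iteration for the memory term, gives a unique solution $w\in W$. The energy estimate and Gronwall's lemma give
\begin{equation}\label{energy}
\|w\|_W+\sup_t\|w(t)\|\le C\|\xi\|,\qquad\frac d{dt}\|w(t)\|^2\le C\|\xi\|^2,
\end{equation}
where $C$ depends on $(B,k)$ only through $C_0$. We write $\Phi_{B,k}(t)\xi:=w(t)$ and $\Phi_k:=\Phi_{0,k}$. Thus $S_v=\Phi_{-v\chi_\omega,\kappa}$.

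\begin{lemma}\label{stab}
Let $(B_n,k_n)$ and $(B,k)$ satisfy \eqref{gard} with a common constant. Suppose that $k_n\to k$ weakly-$*$ in $L^\infty(\cT\times\Omega)$, and that
\begin{equation}\label{Bconv}
B_nw_n\rightharpoonup Bw\ \text{ in }L^2(0,T;\V^*)\quad\text{whenever}\quad w_n\rightharpoonup w\ \text{ in }W.
\end{equation}
Then $\Phi_{B_n,k_n}(t)\to\Phi_{B,k}(t)$ in $\cL(H)$, uniformly on compact subsets of $(0,T]$. Moreover, $\Phi_{B,k}$ is a norm continuous map from $(0,T]$ to $\cK$.
\end{lemma}

\begin{proof}
Let $t_n\to t>0$ and $\xi_n\rightharpoonup\xi$ in $H$. We claim that
\begin{equation}\label{seq}
\Phi_{B_n,k_n}(t_n)\xi_n\to\Phi_{B,k}(t)\xi\quad\text{strongly in }H.
\end{equation}
Put $w_n:=\Phi_{B_n,k_n}(\cdot)\xi_n$. By \eqref{energy}, every subsequence has a further subsequence along which $w_n\rightharpoonup w$ in $W$, $w_n\to w$ in $L^2(Q)$, and $w_n(r)\to w(r)$ in $H$ for a.e.\ $r$. For $\phi\in L^2(Q)$, the products $w_n(\tau,x)\phi(t,x)$ converge in $L^1(\cT\times\Omega)$. We can therefore pass to the limit in the memory term. With \eqref{Bconv}, this gives $w=\Phi_{B,k}(\cdot)\xi$.

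Since $\|w_n(t_n)-w_n(t)\|_{\V^*}\le C|t_n-t|^{1/2}$, we have $w_n(t_n)\rightharpoonup w(t)$ in $H$. By \eqref{energy}, for a.e.\ $r<t$,
\[
\limsup_n\|w_n(t_n)\|^2\le\|w(r)\|^2+C(t-r).
\]
Letting $r\uparrow t$ proves \eqref{seq}.

For the constant sequence $(B,k)$, statement \eqref{seq} gives compactness and norm continuity. If uniform convergence failed, there would be, along a subsequence, times $t_n\to t>0$ and weakly convergent unit vectors $\xi_n$ with $\|(\Phi_{B_n,k_n}-\Phi_{B,k})(t_n)\xi_n\|\ge c>0$. This contradicts \eqref{seq}.
\end{proof}

\begin{remark}\label{suff}
Condition \eqref{Bconv} holds if $B_n(t)\to B(t)$ in $\cL(\V,\V^*)$ uniformly in $t$. It also holds if $B_n(t)$ and $B(t)$ are integral operators whose kernels converge weakly-$*$ in $L^\infty((0,T)\times\Omega\times\Omega)$. The argument is the one just used for the memory term.
\end{remark}

\subsection{Amplification of the memory}

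\begin{definition}
A function $\mu\in C_c^\infty(\omega)$ is a \emph{flat profile} if $\mu\ge0$, $\mu\not\equiv0$, and $\mu=\max\mu$ on some open ball $P$. We call $P$ a \emph{plateau} of $\mu$.
\end{definition}

For a bounded Lipschitz function $\rho$ on $\R^N$, set
\[
\cB[\rho]:=e^{-\rho}Ae^{\rho}-A\in\cL(\V,\V^*).
\]

\begin{lemma}\label{conj}
\textup{(a)} The operator $\cB[\rho]:\V\to\V^*$ is compact, and
\begin{equation}\label{lower}
|\langle\cB[\rho]w,\phi\rangle|\le c\,\big(\|w\|_\V\|\phi\|+\|w\|\|\phi\|_\V\big),
\end{equation}
with $c$ uniform for $\rho$ in bounded subsets of $W^{1,\infty}(\R^N)$.

\textup{(b)} Let $\mu$ be a flat profile with $\max\mu=1$ and plateau $P$. Put $\Pi:=\{\mu=1\}$ and $Z:=\{x\in\Omega:\mu(x)=0\}$. Fix $\Lambda>0$ and $0\le\psi\in C_c^\infty(P)$, and let
\[
\mu_\eps:=\mu+\eps\psi,\qquad\lambda:=\Lambda/\eps,\qquad g:=e^{\Lambda\psi}\chi_\Pi.
\]
As $\eps\downarrow0$, we have $e^{-\lambda}e^{\lambda\mu_\eps}\to g$ and $e^{-\lambda}e^{-\lambda\mu_\eps}\to0$ pointwise and boundedly, and
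\[
e^{-\lambda}\cB[\lambda\mu_\eps]\to-\chi_ZJg,\qquad e^{-\lambda}\cB[-\lambda\mu_\eps]\to-gJ\chi_Z\qquad\text{in }\cL(\V,\V^*).
\]
\end{lemma}

\begin{proof}
Let $s<1$ and write $d:=\rho(z)-\rho(x)$. Expanding $\cM(e^\rho w,e^{-\rho}\phi)-\cM(w,\phi)$ gives
\begin{equation}\label{expand}
\langle\cB[\rho]w,\phi\rangle=-\frac12\iint J(x,z)\big[(e^d-1)w(z)\phi(x)+(e^{-d}-1)w(x)\phi(z)\big]\,dx\,dz.
\end{equation}
The bracket equals
\begin{multline*}
(\cosh d-1)\big(w(z)\phi(x)+w(x)\phi(z)\big)\\
+\sinh d\,\big((w(z)-w(x))\phi(x)+w(x)(\phi(x)-\phi(z))\big).
\end{multline*}
Fix $r>0$. We have $\cosh d-1\le d^2e^{|d|}$, $|\sinh d|\le|d|e^{|d|}$ and $\int_{|z|<r}|z|^{2-N-2s}dz<\infty$. By the Cauchy--Schwarz inequality, the region $|x-z|<r$ therefore contributes to \eqref{expand} at most
\begin{equation}\label{near}
C_r\big(1+(\operatorname{Lip}\rho)^2\big)e^{r\operatorname{Lip}\rho}\big(\|w\|_\V\|\phi\|+\|w\|\|\phi\|_\V\big)
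\end{equation}
in absolute value. By symmetry, the rest is the form of the integral operator on $H$ with the bounded kernel
\begin{equation}\label{far}
-J(x,z)(e^d-1)\chi_{\{|x-z|\ge r\}}.
\end{equation}
For $s=1$,
\[
\langle\cB[\rho]w,\phi\rangle=\int_\Omega\big(\nabla\rho\cdot(w\nabla\phi-\phi\nabla w)-|\nabla\rho|^2w\phi\big)\,dx.
\]
In this case \eqref{near} bounds the whole form, and \eqref{far} is zero.

(a) Estimate \eqref{lower} follows. It shows that $\langle\cB[\rho]w_n,\phi_n\rangle\to0$ whenever $w_n\rightharpoonup0$ and $\phi_n\rightharpoonup0$ in $\V$. Hence $\cB[\rho]$ is compact.

(b) The first two limits follow from $e^{-\lambda}e^{\lambda\mu_\eps}=e^{\Lambda\psi}e^{-\lambda(1-\mu)}$ and $\mu_\eps\ge0$. Let $\ell$ be a common Lipschitz constant for the functions $\mu_\eps$, $0\le\eps\le1$, and take $r=1/(2\ell)$. For $\rho=\lambda\mu_\eps$, the constant in \eqref{near} is $O(\lambda^2e^{\lambda/2})$, which tends to zero after multiplication by $e^{-\lambda}$. Next,
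\[
e^{-\lambda}(e^d-1)=e^{\Lambda(\psi(z)-\psi(x))}e^{-\lambda(1-\mu(z)+\mu(x))}-e^{-\lambda}\longrightarrow\chi_Z(x)g(z)
\]
pointwise and boundedly on $\Omega\times\Omega$. Also $\operatorname{dist}(Z,\Pi)\ge1/\ell>r$. So $e^{-\lambda}$ times the kernel \eqref{far} converges in $L^2(\Omega\times\Omega)$ to the kernel of $-\chi_ZJg$. The last limit follows because $\cB[-\rho]$ is the transpose of $\cB[\rho]$.
\end{proof}

The next theorem is the key step. It says that a scalar control can imitate any increase of the kernel on the part of the plateau where the kernel is positive.

\begin{theorem}\label{amp}
Assume \textup{(A1)}. Let $\mu$ be a flat profile with plateau $P$. Let $\mathcal F$ be a finite set of nonnegative functions in $L^\infty(\cT\times\Omega)$ that vanish a.e.\ outside $\{(t,\tau,x):x\in P,\ \kappa(t,\tau,x)>0\}$. Let $I\subset(0,T]$ be compact and $\eta>0$.

Then there is $\psi\in C_c^\infty(P)$ such that, for all small $\eps>0$, the function $\mu_\eps=\mu+\eps\psi$ is a flat profile with the following property. For each $k\in\mathcal F$ and $t_0\in I$, some piecewise constant $u:(0,T)\to\R$ satisfies
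\[
\|S_{u\mu_\eps}(t_0)-\Phi_{\kappa+k}(t_0)\|<\eta.
\]
\end{theorem}

\begin{proof}
By rescaling, we may assume that $\max\mu=1$. Let $\Pi$ and $Z$ be as in Lemma~\ref{conj}. We make finitely many successive approximations, each justified by Lemma~\ref{stab}. Those in Steps 1--3 are uniform in $t_0\in I$ and $k\in\mathcal F$.

\textbf{Step 1: Separation of variables.} Each $k\in\mathcal F$ is the bounded a.e.\ limit of $\kappa\min\{k/\kappa,c\}$ as $c\to\infty$, where the quotient is taken to be zero on $\{k=0\}$. A bounded nonnegative function on $(0,T)^2\times P$ is the bounded a.e.\ limit of its averages over dyadic product cells. It therefore suffices to treat
\begin{equation}\label{sep}
k(t,\tau,x)=\kappa(t,\tau,x)\sum_{j=1}^na_j(t)b_j(\tau)m_j(x),
\end{equation}
where $a_j,b_j\ge0$ are bounded and the $m_j$ are characteristic functions of measurable subsets of $P$. By allowing zero terms, we use the same $n\ge1$ and the same $m_1,\dots,m_n$ for all $k\in\mathcal F$.

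\textbf{Step 2: Choice of $\psi$.} For $L\ge1$ and a bounded measurable $\psi\ge0$ vanishing outside $P$, define
\[
g_j:=e^{L(j\psi-j^2/2)}\chi_\Pi,\qquad 0\le j\le n,
\]
and
\begin{equation}\label{model}
\begin{aligned}
B^\psi(t)&:=-\sum_{j=1}^n\big(b_j(t)\,\chi_ZJg_j+a_j(t)\,g_jJ\chi_Z\big),\\
k^\psi&:=\kappa\,\Big(1+\sum_{i=1}^na_i(t)g_i(x)\Big)\Big(1+\sum_{j=1}^nb_j(\tau)g_j(x)\Big).
\end{aligned}
\end{equation}
We choose $L$ and $\psi$ so that $\Phi_{B^\psi,k^\psi}$ is close to $\Phi_{\kappa+k}$.

Take disjoint intervals $I_1,\dots,I_n\subset[0,1)$ with $|I_l|=e^{-Ll^2}$. With $\{\cdot\}$ denoting the fractional part, set
\[
\psi_\nu(x):=\sum_{l=1}^nl\,m_l(x)\,\chi_{I_l}(\{\nu x_1\}),\qquad\nu\in\mathbb N.
\]
Put $m_0:=1-\sum_{l=1}^nm_le^{-Ll^2}$, so that $0\le m_0\le1$. As $\nu\to\infty$, the characteristic function of $\{\psi_\nu=l\}$ converges weakly-$*$ to $m_le^{-Ll^2}$ for $0\le l\le n$. We use the identity
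\[
-l^2+(i+j)l-\tfrac12(i^2+j^2)=-\tfrac12\big((l-i)^2+(l-j)^2\big).
\]
It shows that, for $\psi=\psi_\nu$, the products $g_ig_j$ converge weakly-$*$ in $L^\infty(\Omega)$ to
\[
\Gamma_{ij}:=\chi_\Pi\sum_{l=0}^nm_l\,e^{-L((l-i)^2+(l-j)^2)/2},\qquad 0\le i,j\le n.
\]
In particular, $g_j=g_0g_j$ converges to $\Gamma_{0j}$. So, for fixed $L$, the pair \eqref{model} converges in the sense of Lemma~\ref{stab} and Remark~\ref{suff}. The limit is obtained by expanding the product and replacing $g_ig_j$ by $\Gamma_{ij}$ and $g_j$ by $\Gamma_{0j}$.

Now let $L\to\infty$. For $i,j\ge1$ we have $\Gamma_{0j}\to0$ and $\Gamma_{ij}\to\delta_{ij}m_j$ uniformly. By \eqref{sep}, the limit pair tends uniformly to $(0,\kappa+k)$.

We fix a large $L$, and then a large $\nu$. Finally, $\psi_\nu$ is an a.e.\ limit of functions $\psi\in C_c^\infty(P)$ with $0\le\psi\le n$, each equal to $n$ on some small ball. By Lemma~\ref{stab} once more, we can fix such a $\psi$ for which $\Phi_{B^\psi,k^\psi}$ is as close to $\Phi_{\kappa+k}$ on $I$ as we wish. Then $\mu_\eps=\mu+\eps\psi$ is a flat profile for every $\eps>0$.

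\textbf{Step 3: Choice of $\eps$.} Put $\lambda_i:=iL/\eps$ for $-n\le i\le n$. For $1\le j\le n$, let
\[
\theta_j:=b_je^{-Lj^2/2}e^{-\lambda_j},\qquad\theta_{-j}:=a_je^{-Lj^2/2}e^{-\lambda_j},\qquad\theta_0:=1-\sum_{i\ne0}\theta_i.
\]
These functions of time have sum $1$, and they are nonnegative for small $\eps$. Define
\[
B_\eps(t):=\sum_{i=-n}^n\theta_i(t)\cB[\lambda_i\mu_\eps],\qquad
k_\eps:=\kappa\sum_{i,j=-n}^n\theta_i(t)\theta_j(\tau)e^{-\lambda_i\mu_\eps}e^{\lambda_j\mu_\eps}.
\]
Apply Lemma~\ref{conj}(b) with $\Lambda=jL$. As $\eps\downarrow0$, we get $B_\eps(t)\to B^\psi(t)$ in $\cL(\V,\V^*)$ uniformly in $t$, and $k_\eps\to k^\psi$ boundedly a.e. Since $B^\psi(t)$ is bounded in $\cL(H)$, condition \eqref{gard} holds uniformly for small $\eps$. Hence $\Phi_{B_\eps,k_\eps}\to\Phi_{B^\psi,k^\psi}$ uniformly on $I$. Fix any sufficiently small $\eps$.

\textbf{Step 4: Choice of the control.} Fix $k\in\mathcal F$ and $t_0\in I$. Divide $(0,T)$ into $p$ equal intervals. Split each of them, say $E$, into subintervals of lengths $\int_E\theta_i\,dt$, and consider the step function equal to $\lambda_i$ on the $i$-th subinterval. Modify it on a set of measure less than $1/p$ to obtain a continuous, piecewise affine function $U_p$ with
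\[
|U_p|\le\lambda_n,\qquad U_p(0)=U_p(t_0)=0.
\]
Let $\chi_i^p$ be the characteristic function of $\{U_p=\lambda_i\}$. As $p\to\infty$, we have $\chi_i^p\to\theta_i$ weakly-$*$, and $\sum_i\chi_i^p=1$ outside a set of measure less than $1/p$.

Take $u_p:=U_p'$. If $y$ solves \eqref{state} with $v=u_p\mu_\eps$, then $w:=e^{-U_p\mu_\eps}y$ solves \eqref{aux} with
\[
B^{(p)}(t)=\cB[U_p(t)\mu_\eps],\qquad k^{(p)}=\kappa\,e^{-U_p(t)\mu_\eps}e^{U_p(\tau)\mu_\eps}.
\]
Since $w=y$ at the times $0$ and $t_0$, we have $S_{u_p\mu_\eps}(t_0)=\Phi_{B^{(p)},k^{(p)}}(t_0)$. By \eqref{lower} and Young's inequality, \eqref{gard} holds uniformly in $p$. The products $\chi_i^p(t)\chi_j^p(\tau)$ converge weakly-$*$ to $\theta_i(t)\theta_j(\tau)$, because their factors depend on different variables. Hence $k^{(p)}\to k_\eps$ weakly-$*$.

It remains to check \eqref{Bconv}. Let $w_p\rightharpoonup w$ in $W$. By compactness of $\cB[\lambda_i\mu_\eps]$, for each $\delta>0$ there is $C_\delta$ with
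\[
\|\cB[\lambda_i\mu_\eps]\phi\|_{\V^*}\le\delta\|\phi\|_\V+C_\delta\|\phi\|,\qquad\phi\in\V.
\]
Thus $\cB[\lambda_i\mu_\eps]w_p\to\cB[\lambda_i\mu_\eps]w$ strongly in $L^2(0,T;\V^*)$. For $\phi\in L^2(0,T;\V)$, it follows that
\[
\int_0^T\langle B^{(p)}w_p,\phi\rangle\,dt=\sum_i\int_0^T\chi_i^p\,\langle\cB[\lambda_i\mu_\eps]w_p,\phi\rangle\,dt+o(1)\longrightarrow\int_0^T\langle B_\eps w,\phi\rangle\,dt.
\]
Lemma~\ref{stab} gives $S_{u_p\mu_\eps}(t_0)\to\Phi_{B_\eps,k_\eps}(t_0)$, which completes the proof.
\end{proof}

\subsection{Delayed feedback}

In this subsection and the next we assume (A1) and (A2), and we fix an open ball $P\subset\omega$. After changing $D$ on a null set, every point of $D$ is a Lebesgue density point of $D$. We still have $\inf D=0$. Let $\cR\subset\cK$ be the norm closure of
\begin{equation}\label{defR}
\big\{\Phi_{\kappa+k}(T):\ 0\le k\in L^\infty(\cT\times\Omega),\ \ k=0\text{ unless }t-\tau\in D\text{ and }x\in P\big\}.
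\end{equation}

\begin{definition}
A \emph{scheme} is a finite list of events $1,\dots,n$, with times $0<t_1\le\dots\le t_n<T$ and \emph{gains} $m_{ji}\in L^\infty(\Omega)$, $i<j$, vanishing outside $P$. Its \emph{samples} $Y_j$ and \emph{jumps} $G_j$ are the compact operators defined recursively by
\[
Y_j:=R(t_j,0)+\sum_{i<j}R(t_j,t_i)G_i,\qquad G_j:=\sum_{i<j}m_{ji}Y_i.
\]
Its \emph{output} is $R(T,0)+\sum_jR(T,t_j)G_j$. A pair $i<j$ with $m_{ji}\ne0$ is a \emph{link}, and $t_j-t_i$ is its \emph{delay}.
\end{definition}

In words, at event $j$ we record the current state $Y_jy_0$, and then add to it a combination $G_jy_0$ of earlier records.

\begin{theorem}\label{feed}
If every link of a scheme has positive delay, then its output belongs to $\cR$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Distinct times, nonpositive gains, delays in $D$.} For small $h>0$, let $I_j^-:=(t_j-h,t_j)$ and $I_j^+:=(t_j,t_j+h)$. The function
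\[
k_h(t,\tau,x):=-h^{-2}\sum_{i<j}m_{ji}(x)\chi_{I_j^+}(t)\chi_{I_i^-}(\tau)\chi_D(t-\tau)
\]
is admissible in \eqref{defR}. Let $\|\xi\|\le1$ and $y:=\Phi_{\kappa+k_h}(\cdot)\xi$. Then \eqref{voc} holds with $F=0$ outside $\bigcup_jI_j^+$ and
\[
F(r)=h^{-2}\sum_{i<j}m_{ji}\int_{I_i^-}\chi_D(r-\tau)y(\tau)\,d\tau,\qquad r\in I_j^+.
\]
The delay of each link is a density point of $D$. So, for each link, $\chi_D(r-\tau)=1$ on $I_j^+\times I_i^-$ except on a set of measure $o(h^2)$. We claim that, as $h\to0$ and uniformly in $\xi$,
\[
\sup_{I_j^-}\|y-Y_j\xi\|\to0,\qquad\sup_{I_j^+}\|F\|\le\frac Ch,\qquad\Big\|\int_{I_j^+}F\,dr-G_j\xi\Big\|\to0.
\]
Suppose that this holds for all indices smaller than $j$. The first assertion for $j$ follows from \eqref{voc} and the norm continuity in Lemma~\ref{reg}. The other two follow from the formula for $F$. This proves the claim by induction. Using \eqref{voc} at time $T$, we see that $\Phi_{\kappa+k_h}(T)$ converges in norm to the output.

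\textbf{Step 2: Coinciding times.} Suppose that all gains are nonpositive, and that every link either has its delay in $D$ or joins two consecutive events with the same time. We move the times to
\[
t_j':=(1+\sigma)t_j+jh.
\]
Given $\delta>0$, let $\Theta_h$ be the set of $\sigma\in(0,\delta)$ such that $t_j'-t_i'\in D$ for every link with $t_j>t_i$. These delays are density points of $D$, so $|\Theta_0|>0$. By continuity of translations in $L^1$, we have $|\Theta_h|>0$ for small $h$. Choose a small $h\in D$ and $\sigma\in\Theta_h$. The links of zero delay now have delay $h\in D$. Hence Step 1 applies to the moved scheme, whose times are arbitrarily close to the original ones.

As the times converge, $R(t_j',0)$ and $R(T,t_j')$ converge in norm, and $R(t_j',t_i')$ converges strongly and boundedly. Since each $G_i$ is compact, $R(t_j',t_i')G_i$ converges in norm. By induction, so do all samples, all jumps and the output. The original output thus lies in $\cR$.

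In the remaining steps we reduce the general case to Step 2. We use the following observation. Inserting consecutive events with the same time, whose jumps add up to zero, changes neither the other samples nor the output.

\textbf{Step 3: Arbitrary positive delays.} Every $d\in(0,T)$ is a finite sum of elements of $D$. Indeed, by Steinhaus' theorem, the sum of $D\cap(0,d/2)$ with itself contains an open subinterval of $(0,d)$. If $h\in D$ is smaller than the length of this interval, then $d-ph$ lies in it for some $p\in\mathbb N$.

For a link $i<j$, choose $t_i=r_0<r_1<\dots<r_q=t_j$ with increments in $D$. Let $1\le l<q$. Suppose that $\chi_PY_i$ is a combination of samples taken at time $r_{l-1}$, with coefficients $\pm\chi_P$; this is true for $l=1$. Insert at time $r_l$ two consecutive events with jumps $\chi_PY_i$ and $-\chi_PY_i$. Their samples $Y'$ and $Y''$ satisfy
\[
\chi_PY_i=\chi_PY''-\chi_PY',
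\]
which is a representation of the same kind at time $r_l$. In the end, $m_{ji}Y_i$ is expressed through samples taken at time $r_{q-1}$. Doing this for every original link, we obtain a scheme with the same output and with all delays in $D$.

\textbf{Step 4: Arbitrary signs.} Immediately before each event $i$ of this scheme, insert four events at time $t_i$. The first has no jump, and its sample is $Y_i$. The jump of the second is $-2\chi_P$ times the sample of the first. The third has no jump, and its sample is $\widehat Y_i=Y_i-2\chi_PY_i$. The jump of the fourth is $-2\chi_P\widehat Y_i=2\chi_PY_i$. These jumps add up to zero. Writing $m_{ji}=m_{ji}^+-m_{ji}^-$, we have
\[
m_{ji}Y_i=-m_{ji}^+\widehat Y_i-m_{ji}^-Y_i.
\]
After this substitution the output is unchanged, and the scheme satisfies the conditions of Step 2.
\end{proof}

\subsection{Approximation of compact operators}

The gains of a scheme act pointwise in $x$. To move information between different points, we let a jump diffuse and then sample the result.

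\begin{theorem}\label{all}
Under \textup{(A1)} and \textup{(A2)}, we have $\cR=\cK$ for every open ball $P\subset\omega$.
\end{theorem}

\begin{proof}
Choose open balls $P_1,P_2\subset P$ with disjoint closures. We show that $\cR$ contains every operator
\begin{equation}\label{goal}
R(T,0)+\sum_{l=1}^qR(T,t_l)(\zeta_l\otimes\varphi_l)R(\tau_l,0)
\end{equation}
with $0<\tau_l<T/3$, $2T/3<t_l<T$, $\varphi_l\in C_c^\infty(P_1)$ and $\zeta_l\in C_c^\infty(P_2)$. The $l$-th term equals $R(T,t_l)\zeta_l\otimes R(\tau_l,0)^*\varphi_l$. By Lemma~\ref{ucp}, such sums approximate every operator of finite rank. Since $R(T,0)$ is compact, this will prove the theorem.

Fix times $T/3<r_1<\dots<r_q<r_{q+1}=2T/3$. In the schemes below all links have positive delay, so Theorem~\ref{feed} applies. No jump occurs before $T/3$, so the sample at time $\tau_l$ is $R(\tau_l,0)$. No sample taken after $2T/3$ is used.

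\textbf{Case 1: $s<1$.} On $P_2\times P_1$, the function $J$ lies between two positive constants. Hence the kernels $b(x)J(x,z)a(z)$, with $a\in C_c^\infty(P_1)$ and $b\in C_c^\infty(P_2)$, span a dense subspace of $L^2(P_2\times P_1)$. Since $q$ is arbitrary, it suffices to treat \eqref{goal} with $b_lJa_l$ in place of $\zeta_l\otimes\varphi_l$.

Put $E_l:=a_lR(\tau_l,0)$. For small $h>0$, let $h_l:=h^{3^{q-l}}$, so that $h_i^{1/4}\le h_l^{3/4}$ for $i<l$. For each $l$, use an event without jump at time $\tau_l$ and the following three events:
\begin{itemize}
\item at time $r_l$, a sample $Y_l$ and the jump $h_l^{-1/2}E_l$;
\item at time $r_l+h_l$, a sample $Y_l'$ and the jump $-h_l^{-1/2}E_l$;
\item at time $t_l$, the jump $h_l^{-1/2}b_l(Y_l'-Y_l)$.
\end{itemize}
By Lemma~\ref{reg}, the joint effect of the first two jumps at any time $t\ge r_{l+1}$ is
\[
h_l^{-1/2}\big(R(t,r_l)-R(t,r_l+h_l)\big)E_l=O(h_l^{1/4})\quad\text{in }\cL(H).
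\]
The same lemma gives $R(r_l+h_l,0)-R(r_l,0)=O(h_l^{3/4})$. Therefore
\[
Y_l'-Y_l=h_l^{-1/2}R(r_l+h_l,r_l)E_l+O(h_l^{3/4}).
\]
By \eqref{short} and $b_lE_l=0$, the output is
\[
R(T,0)+\sum_{l=1}^qR(T,t_l)\,b_l\,\frac{e^{-h_lA}-I}{h_l}\,E_l+O(h^{1/4}).
\]
As operators from $\V$ to $\V^*$, the difference quotients have norm at most $1$ and converge strongly to $-A$. By Lemma~\ref{reg}, $E_l:H\to\V$ is compact, and $R(T,t_l)b_l$ extends to a bounded operator from $\V^*$ to $H$. So the $l$-th term converges in norm to $-R(T,t_l)b_lAa_lR(\tau_l,0)$. By \eqref{off}, this is the required term.

\textbf{Case 2: $s=1$.} The first eigenvalue of $A$ is simple. Its normalized eigenfunction $e_1$ is smooth and can be taken positive in $\Omega$. With $a_l:=\varphi_l/e_1$ and $b_l:=\zeta_l/e_1$, we have
\[
\zeta_l\otimes\varphi_l=b_l(e_1\otimes e_1)a_l.
\]
By Lemma~\ref{alg}, the projection $e_1\otimes e_1$ is a norm limit of finite sums
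\[
\Gamma_l=\sum_jc_{lj}R(r_{lj},r_l),\qquad r_l<r_{lj}<r_{l+1}.
\]
It thus suffices to treat \eqref{goal} with $b_l\Gamma_la_l$ in place of $\zeta_l\otimes\varphi_l$.

Put again $E_l:=a_lR(\tau_l,0)$, and let $\beta>1$. Use the jump $\beta^lE_l$ at time $r_l$, samples $Y_{lj}$ at the times $r_{lj}$, and the jump $\beta^{-l}b_l\sum_jc_{lj}Y_{lj}$ at time $t_l$. Since
\[
Y_{lj}=R(r_{lj},0)+\sum_{i\le l}\beta^iR(r_{lj},r_i)E_i,
\]
the jump at time $t_l$ equals $b_l\Gamma_lE_l+O(1/\beta)$. The output is
\[
R(T,0)+\sum_lR(T,t_l)b_l\Gamma_lE_l+O(1/\beta)+\sum_l\beta^lR(T,r_l)E_l.
\]
Fix a large $\beta$. It remains to cancel the last sum. By Lemma~\ref{alg}, $R(T,r_l)$ is a norm limit of finite sums $\sum_jc_{lj}'R(T,t_{lj})$ with $2T/3<t_{lj}<T$. Add the jumps $-\beta^lc_{lj}'E_l$ at the times $t_{lj}$. They affect no sample in use, and they cancel the last sum up to an arbitrarily small error.
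\end{proof}

\subsection{Controllability and the maximum principle}

Let
\[
X:=\{\mu\in C^1(\R^N):\ \mu\ge0,\ \mu=0\text{ outside }\omega\}.
\]
With the $C^1$ distance, this is a complete metric space. We call $\mu\in X$ \emph{universal} if, for every $t\in(0,T]$, $K\in\cK$ and $\eta>0$, there is a piecewise constant $u:(0,T)\to\R$ such that
\[
\|S_{u\mu}(t)-K\|_{\cL(H)}<\eta.
\]

\begin{theorem}\label{main}
Let $0<s\le1$, and assume \textup{(A1)} and \textup{(A2)}. Then the universal profiles form a dense $G_\delta$ subset of $X$. Moreover, there are universal profiles in $C_c^\infty(\omega)$.
\end{theorem}

\begin{proof}
For $K\in\cK$ and $n\ge1$, put $I_n:=[T/n,T]$. Let $\mathcal O(K,n)$ be the set of $\mu\in X$ such that, for each $t\in I_n$, some piecewise constant $u$ satisfies $\|S_{u\mu}(t)-K\|<1/n$. The set of universal profiles is the intersection of the sets $\mathcal O(K,n)$, over all $n$ and all $K$ in a countable dense subset of $\cK$.

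\textbf{Step 1: Openness.} Let $\mu\in\mathcal O(K,n)$. Propagators are norm continuous on the compact interval $I_n$. Hence there are finitely many controls $u_i$ with
\[
\max_{t\in I_n}\min_i\|S_{u_i\mu}(t)-K\|<1/n.
\]
By Lemma~\ref{stab} and Remark~\ref{suff}, this inequality persists under uniformly small changes of $\mu$.

\textbf{Step 2: Perturbation of a flat profile.} Let $\mu$ be a flat profile with plateau $P$, and let $t\in I_n$. Assumptions (A1) and (A2) remain true when $T$ is replaced by $t$. Theorem~\ref{all} therefore gives a kernel $k$ with $\|\Phi_{\kappa+k}(t)-K\|<1/(2n)$. Extended by zero to later times, $k$ is of the type appearing in \eqref{defR}. By continuity and compactness, a finite set $\mathcal F$ of such kernels serves all $t\in I_n$.

By (A2), Theorem~\ref{amp} applies to $\mathcal F$, with $I=I_n$ and $\eta=1/(2n)$. It gives $\psi\in C_c^\infty(P)$ such that $\mu+\eps\psi$ is a flat profile in $\mathcal O(K,n)$ for all small $\eps>0$.

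\textbf{Step 3: Density.} We check that flat profiles are dense in $X$. It suffices to approximate $\mu\in X$ with $\mu_*:=\max\mu>0$. For small $\delta>0$, choose a smooth function $f_\delta$ with $f_\delta(0)=0$ and $0\le f_\delta'\le1$, such that $f_\delta'=1$ on $[2\delta,\mu_*-2\delta]$ and $f_\delta'=0$ outside $(\delta,\mu_*-\delta)$. Since $\mu$ has compact support and $\nabla\mu=0$ on $\{\mu=0\}\cup\{\mu=\mu_*\}$, we have $f_\delta\circ\mu\to\mu$ in $C^1$. Each $f_\delta\circ\mu$ has compact support in $\omega$ and is maximal on a ball. Its mollifications at small scales are flat profiles.

By Step 2, each $\mathcal O(K,n)$ is thus dense in $X$. Baire's theorem proves the first assertion.

\textbf{Step 4: Smooth profiles.} Fix a closed ball $E\subset\omega$. Let $X_\infty$ be the closure, in the $C^\infty$ topology, of the set of flat profiles supported in $E$. This is a nonempty complete metric space contained in $X\cap C_c^\infty(\omega)$. By Steps 1 and 2, each $\mathcal O(K,n)\cap X_\infty$ is open and dense in $X_\infty$. Baire's theorem proves the second assertion.
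\end{proof}

\begin{corollary}\label{sim}
Assume \textup{(A1)} and \textup{(A2)}, and let $\mu$ be universal.

\textup{(a)} Let $y_0^1,\dots,y_0^n\in H$ be linearly independent, and let $y_1^1,\dots,y_1^n\in H$ be arbitrary. For all $t\in(0,T]$ and $\eta>0$, there is one piecewise constant control $u$ such that
\[
\|S_{u\mu}(t)y_0^i-y_1^i\|<\eta,\qquad i=1,\dots,n.
\]

\textup{(b)} For all $y_0\in H\setminus\{0\}$ and $y^d\in H$, the value of the OCP \eqref{state}--\eqref{cost} satisfies
\[
\inf_{\|v\|_\infty\le M}\mathcal J_\alpha(v)\longrightarrow0\qquad\text{as }\alpha\downarrow0\text{ and }M\to\infty.
\]
This remains true if only controls of the form $u(t)\mu(x)$ are allowed.
\end{corollary}

\begin{proof}
For (a), approximate an operator of finite rank that sends each $y_0^i$ to $y_1^i$. For (b), use (a) to find $v=u\mu$ with $\|S_v(T)y_0-y^d\|^2<\eta$. This control is admissible for large $M$, and $\mathcal J_\alpha(v)<\eta$ for small $\alpha$.
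\end{proof}

For convolution kernels, the maximum principle is the only obstruction to controllability in arbitrary time.

\begin{theorem}\label{dich}
Let $0<s\le1$ and $\kappa(t,\tau,x)=\kappa_0(t-\tau)$ with $\kappa_0\in L^\infty(0,T)$. The following statements are equivalent.
\begin{itemize}
\item[(i)] There is no $\delta\in(0,T]$ such that $\kappa_0\le0$ a.e.\ in $(0,\delta)$.
\item[(ii)] The universal profiles form a dense $G_\delta$ subset of $X$.
\item[(iii)] For all $y_0\in H\setminus\{0\}$ and $t\in(0,T]$, the set $\{S_v(t)y_0:v\in L^\infty(Q)\}$ is dense in $H$.
\item[(iv)] There is no $\delta\in(0,T]$ such that $S_v(t)$ preserves nonnegativity for all $v\in L^\infty(Q)$ and $t\le\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
If (i) holds, then (A2) holds with $D=\{\kappa_0>0\}$, and Theorem~\ref{main} gives (ii). Statement (ii) implies (iii), by approximating operators of rank one. Clearly (iii) implies (iv).

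Suppose that (i) fails, so that $\kappa\le0$ a.e.\ for $0<\tau<t<\delta$. Let $y$ solve \eqref{state} with $y_0\ge0$, and put $c:=\|v\|_\infty$. The function $z:=e^{ct}y$ satisfies
\[
z(t)=e^{-tA}y_0+\int_0^te^{-(t-r)A}\Big[(c+v\chi_\omega)z(r)-\int_0^re^{c(r-\tau)}\kappa(r,\tau)z(\tau)\,d\tau\Big]dr.
\]
On $[0,\delta]$, all Picard iterates of this equation starting from zero are nonnegative. Hence $y\ge0$ there, and (iv) fails.
\end{proof}

\begin{remark}\label{counter}
The last argument proves the maximum principle for every bounded kernel $\kappa\le0$. For $\kappa\ge0$, the sign assumed in \cite{GM}, the principle can fail even with $v=0$. Let $e_1\ge0$ be a first eigenfunction, with $Ae_1=\sigma e_1$, and let $\kappa$ be a constant $c>\sigma^2/4+\pi^2/T^2$. The solution with $y_0=e_1$ is $f(t)e_1$, where
\[
f''+\sigma f'+cf=0,\qquad f(0)=1,\qquad f'(0)=-\sigma.
\]
It changes sign in $(0,T)$.
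\end{remark}

\begin{remark}
\textbf{1.} Theorem~\ref{main} cannot in general hold for every nonzero profile. If $\Omega$, $\kappa$ and $\mu$ are invariant under a reflection, then every $S_{u\mu}(t)$ commutes with that reflection.

\textbf{2.} The proof gives neither an explicit universal profile nor a bound on the controls, and the set of universal profiles may depend on $\Omega$, $s$ and $\kappa$. If $\kappa_0\le0$ near zero but $\kappa_0$ takes positive values later, Theorem~\ref{dich} excludes controllability in small time. It does not decide what happens at larger times.
\end{remark}

\end{document}
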